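# Block Probing and Size-Biased Estimation for Optimal Infinite-Armed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In infinite-armed sampling, arms must be pulled in proportion to their unknown means. Hasuo et al. bounded the bias of the pull frequencies by $O(K^{7/3}(\log T/T)^{1/4})$ for $K$ arms and left infinitely many arms open. We give a parameter-free sampler that converges on every summable instance. For every tail condition on the means, we determine up to universal constants the optimal error of the histogram, its optimal bias, and the trade-off between them. For $K$ arms of total mean $Z\le1$, the two optimal rates are $K/\sqrt{ZT}$ and $K/(ZT)$.

## 1. Introduction

**Sampling Control Flows.** A probabilistic program with loops splits into countably many straight-line programs, one for each control flow. Inference can treat these separately, provided it decides how often to visit each [1, 2]. Hasuo et al. [1] formalized this decision as *infinite-armed sampling* (IAS). A flow $k$ is an arm with an unknown likelihood $p_k$, and a pull returns an unbiased estimate of $p_k$. The fraction of pulls spent on $k$ should approach $\pi_k=p_k/Z$, where $Z=\sum_kp_k$.

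Their convergence theorem concerns an $\varepsilon$-greedy rule on $K<\infty$ arms. Let $T_k(T)$ be the number of pulls of arm $k$ in $T$ rounds. Treating $Z$ as a constant, they prove
$$\Bigl|\frac{\mathbb E\,T_k(T)}{T}-\pi_k\Bigr|=O\Bigl(K^{7/3}\Bigl(\frac{\log T}{T}\Bigr)^{1/4}\Bigr).\tag{1}$$
They leave open a guarantee for infinitely many arms, which is the case that loops produce.

**Challenges in Infinite-Armed Sampling.** Every exploratory pull enters the histogram. Yet an arm of likelihood zero looks, for a long time, exactly like an arm of small positive likelihood. With infinitely many arms, the sampler must also decide how far down the list to search.

Moreover, (1) measures only the *bias*, the distance of the expected histogram from $\pi$. A user sees a single run and also needs a small *error*, the expected distance of the histogram from $\pi$. We show that these two goals conflict.

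**Optimal Rates.** We obtain the following minimax rates in $\ell_1$, for $Z\le1$ and large $ZT$.

| Instances | Optimal error | Optimal bias |
|---|---|---|
| $K\ge2$ arms | $K/\sqrt{ZT}$ | $K/(ZT)$ |
| geometric tail | $\log(ZT)/\sqrt{ZT}$ | $\log(ZT)/(ZT)$ |
| tail $\sum_{k>n}\pi_k\le n^{-a}$ | $(ZT)^{-a/(2a+2)}$ | $(ZT)^{-a/(a+1)}$ |

We also determine the curve between the two columns. With $K$ arms, an error of order $\epsilon$, for small $\epsilon\ge K/\sqrt{ZT}$, costs a bias of order $K^2/(\epsilon ZT)$. The samplers rest on two ideas.

**Idea 1: An Index Rule with Block Probing.** We pull the arm that minimizes $N/\sqrt{S+1}$, where $N$ counts its pulls and $S$ sums its observations. This is Adams's apportionment method [8] with estimated populations $(S+1)/N$. It explores each arm about $\sqrt{T/Z}$ times without knowing $T$ or $Z$; square-root exploration is familiar from tracking rules [9]. To handle infinitely many arms, we treat a whole dyadic block as one arm until it shows a success. The cost of exploring inside a block is then paid for by the block's own mass.

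Rates close to $T^{-1/2}$ are known for finitely many arms with positive target proportions [3, 5, 6, 7]. Those rates do not cover vanishing likelihoods or infinitely many arms. Remark 8 gives a comparison.

**Idea 2: Size-Biased Estimation.** The Bernoulli race of Dughmi et al. [10] draws one exact sample from $\pi$ on finitely many arms. Pulling the winner forever gives a tiny bias, but the histogram does not converge to $\pi$. We instead use the winner to select one likelihood estimate, and replace that estimate by its size-biased version. The normalized estimates are then exactly unbiased. This device is Midzuno's [11, 12], and it also underlies particle MCMC [13]. Our addition is a two-stage estimate whose size-biased version can be simulated, and whose pulls are mostly ones the histogram needs anyway.

**Contributions and Organization.** Section 2 states the main result, Theorem 4, which gives the optimal error, bias and trade-off. Section 3.1 presents the parameter-free sampler (Theorem 6) and the price of not knowing the tail (Proposition 7). Sections 3.2 and 3.3 present low-bias samplers with known and unknown horizon (Theorems 9 and 10). For $K$ arms and any $\theta\in(0,1/2)$, the last of these replaces (1) by $O(KT^{-1+\theta})$ while its histogram still converges. Our guarantees are for new samplers, since the $\varepsilon$-greedy rule cannot attain them (Remark 5). Proofs are in Appendix A.

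**Notations.** We write $[n]=\{1,\dots,n\}$ and $u^+=\max\{u,0\}$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $e_k$ is the point mass at $k$. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. We often use that $\|u-v\|=2\sum_k(u_k-v_k)^+$ when $u$ and $v$ have the same sum.

## 2. The Sampling Problem and Its Optimal Rates

### 2.1. Instances, Error and Bias

**Definition 1 (IAS, after [1]).** An *instance* assigns to each arm $k\ge1$ a distribution on $[0,1]$ with mean $p_k$, such that $0<Z=\sum_kp_k<\infty$. It is *$K$-armed* if $p_k=0$ for $k>K$. In each round, a possibly randomized algorithm pulls one arm and observes an independent draw from its distribution. With $H_T=(T_k(T)/T)_{k\ge1}$, put
$$\mathrm{Err}_T=\mathbb E\|H_T-\pi\|,\qquad \mathrm{Bias}_T=\|\mathbb EH_T-\pi\|.$$

The left side of (1) is at most $\mathrm{Bias}_T$, and $\mathrm{Bias}_T\le\mathrm{Err}_T\le2$.

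**Definition 2 (tails and envelopes).** The *tail* of an instance is $\tau(n)=\sum_{k>n}\pi_k$. For nonincreasing $g\colon\{1,2,\dots\}\to[0,1]$ with $g(n)\to0$, let
$$\Phi_g(x)=\min_{n\ge1}\Bigl\{g(n)+\frac nx\Bigr\}\qquad(x>0).$$
We call $g$ an *envelope* if also $g(1)=1$. The class $\mathcal C(g,z)$ consists of the instances with $\tau\le g$ and $z\le Z\le2z$.

The function $\Phi_g(x)$ decreases to $0$ as $x\to\infty$.

**Example 3.** Let $x\ge1$.

- For $K\ge2$ arms, $g(n)=\mathbf 1\{n<K\}$ and $\Phi_g(x)\asymp\min\{1,K/x\}$.
- For $g(n)=\rho^{n-1}$ with fixed $\rho\in(0,1)$, $\Phi_g(x)$ has order $\log(2x)/x$. The feasible flows of the program `geomIt` in [1], listed by length, have such a tail.
- For $g(n)=n^{-a}$ with fixed $a>0$, $\Phi_g(x)$ has order $x^{-a/(a+1)}$.

### 2.2. The Main Theorem

**Theorem 4 (optimal rates, infinite-armed).** *Let $g$ be an envelope, $0<z\le1$ and $zT\ge1$. For an algorithm, let $\mathrm{Err}^*$ and $\mathrm{Bias}^*$ be the suprema of $\mathrm{Err}_T$ and $\mathrm{Bias}_T$ over $\mathcal C(g,z)$. Infima below range over algorithms, which may depend on $g$, $z$ and $T$.*

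*(a) $\inf\mathrm{Err}^*\asymp\Phi_g(\sqrt{zT})$.*

*(b) $\inf\mathrm{Bias}^*\asymp\Phi_g(zT)$. The same holds for the criterion of (1), namely $\sup_k|\mathbb E\,T_k(T)/T-\pi_k|$.*

*(c) For $1\le M\le\sqrt{zT}$, put*
$$F(M)=\Phi_g(zT)+\frac{M^2}{zT}\,\Phi_g(M).$$
*Some algorithm has both $\mathrm{Err}^*\le C\,\Phi_g(M)$ and $\mathrm{Bias}^*\le C\,F(M)$. Every algorithm with $\mathrm{Err}^*\le c\,\Phi_g(M)$ has $\mathrm{Bias}^*\ge c\,F(M)$.*

The range $z\le1$ covers programs whose conditioning weights are at most $1$, including those with rare observations. The upper bounds of Section 3 do not need this restriction.

**Remark 5.** On two arms with $p=(1,0)$, the $\varepsilon$-greedy rule of [1] pulls arm 2 in round $t$ with probability at least $\frac12(2\log t/t)^{1/3}$. Its bias is therefore $\Omega((\log T/T)^{1/3})$, so no sharper analysis of that rule can give Theorem 4.

A product-form trade-off resembling (c) was proved by Chen and Lu [14] for reward-maximizing bandits. It relates different quantities, namely regret and the variability of pull counts.

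## 3. The Sampling Algorithms

### 3.1. An Index Rule with Block Probing

Let $B_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$.

> **Algorithm 1 (index rule with block probing).**
> Initially all blocks are *closed*, and all counters $P_j,N_k,S_k$ are $0$. In round $t=1,2,\dots$:
> 1. The *candidates* are the arms $k$ in open blocks, with index $N_k/\sqrt{S_k+1}$, and the closed blocks $B_j$ satisfying $2^j(P_j+1)\le t$, with index $P_j$.
> 2. Select a candidate of least index, breaking ties by a fixed rule.
> 3. (*Direct pull.*) If it is an arm $k$, pull it and observe $X$. Add $1$ to $N_k$ and $X$ to $S_k$.
> 4. (*Probe.*) If it is a block $B_j$, pull a uniformly random arm of $B_j$ and observe $X$. Add $1$ to $P_j$, and open $B_j$ with probability $X$.

The set of candidates is finite, and it always contains $B_0$ or arm 1. Probes count towards the histogram, but not towards $N_k$ and $S_k$. The *$K$-armed version* has no blocks and starts with the arms of $[K]$ open.

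**Theorem 6 (convergence without parameters).** *For every instance and every $T\ge1$, with $x=\sqrt{ZT}$, Algorithm 1 satisfies*
$$\mathrm{Err}_T\le680\,\Phi_\tau(x)+\frac{4\log_2(4+4x)}{x}.$$
*In particular, $\mathrm{Err}_T\to0$ on every instance. On $K$-armed instances, the $K$-armed version satisfies $\mathrm{Err}_T\le22K/\sqrt{ZT}$.*

Thus one algorithm attains the optimal error for all geometric and polynomial tails simultaneously. For lighter tails the logarithmic term can dominate. No algorithm that adapts to the tail can avoid that term.

**Proposition 7 (price of adaptation).** *Let $C_1\ge1$, $0<z\le1$ and $x=\sqrt{zT}$, and suppose $J=\lfloor\log_4(x/(32C_1))\rfloor\ge1$. If an algorithm has $\mathrm{Err}_T\le C_1\Phi_\tau(x)+\lambda/x$ on every instance with $z\le Z\le2z$, then $\lambda\ge J/(64C_1)-C_1$.*

**Remark 8.** The closest earlier guarantees that we know all concern finitely many arms.

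- Wang et al. [3] assume that all merits are at least some $\gamma>0$. For our target, their bound gives error $\tilde O(\sqrt{K/T}/\gamma)$, where necessarily $\gamma\le Z/K$. Theorem 6 removes the assumption and the logarithms, and gains a further factor of order at least $\sqrt{K/Z}$.
- Lu et al. [4] obtain cumulative KL regret $O(\sqrt T\log^{3/4}T)$, with constants that diverge as a likelihood tends to $0$.
- Pedramfar and Ravanbakhsh [5] obtain error $\tilde O(T^{-1/2})$ for a softmax target.
- Response-adaptive designs [6, 7] satisfy central limit theorems when all target proportions are positive. For targets with zeros, [7] proves consistency of the proportions.

### 3.2. Size-Biased Estimation

To *toss* arm $k$ is to pull it, observe $X$, and declare heads with probability $X$. The procedure $\mathsf{Count}(k,\ell)$ tosses arm $k$ a $\mathrm{Poisson}(\ell)$ number of times and returns the number of heads, which is $\mathrm{Poisson}(\ell p_k)$. Given $m>0$, put
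$$y(0,0)=0,\qquad y(a,a')=\frac{a'}{ma}+\frac{\mathbf 1\{a=1\}}m\quad(a\ge1).$$

> **Algorithm 2 ($\mathsf{Est}(K,n,m,L)$, for $1\le K\le n$, $m\ge1/2$, $L\ge1$).**
> 1. (*Race.*) Toss uniformly random arms of $[n]$ until a head appears, at most $L$ times. If none appears, return $\hat\pi=e_1$. Otherwise let $\kappa$ be the arm that produced it.
> 2. If $\kappa>K$, return $\hat\pi=e_\kappa$.
> 3. For each $k\in[K]$, let $A_k=\mathsf{Count}(k,m)$, and set:
>    - $Y_k=y(A_k,\mathsf{Count}(k,mA_k))$ if $k\ne\kappa$;
>    - $Y_k=y(A_k,\mathsf{Count}(k,mA_k)+1)$ if $k=\kappa$ and $A_k\ge1$;
>    - $Y_k=y(1,\mathsf{Count}(k,m))$ if $k=\kappa$ and $A_k=0$.
> 4. Return $\hat\pi=Y/\sum_kY_k$, where $Y_k=0$ for $k>K$.

Step 4 is well defined because $Y_\kappa>0$.

The *fixed-horizon sampler* first runs $\mathsf{Est}(K,n,m,T)$. It then generates, without pulling, the count vector $D$ of $T$ independent draws from $\hat\pi$. From then on it pulls any arm $k$ whose total number of pulls is below $D_k$. Such an arm exists while fewer than $T$ pulls have been made. The sampler stops after $T$ pulls, even if $\mathsf{Est}$ has not finished.

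**Theorem 9 (bias and error together).** *Suppose $2m^2Z\le T$, and put*
$$\alpha=\tau(K)+\frac K{mZ},\qquad\beta=\tau(n)+\frac n{ZT}.$$
*The fixed-horizon sampler satisfies*
$$\mathrm{Err}_T\le12\beta+27\alpha,\qquad\mathrm{Bias}_T\le14\beta+30\,\frac{m^2Z}{T}\,\alpha.$$

### 3.3. Low Bias with an Unknown Horizon

Fix $\theta\in(0,1/2)$ and positive integers $K_0,K_1,\dots$. In epoch $i=0,1,\dots$, the *anytime sampler* runs $\mathsf{Est}(K_i,K_i,2^{\theta i},2^i)$. It then makes $2^i$ *scheduled* pulls, drawn independently from the output.

The observations from scheduled pulls are stored unread, in one queue per arm. A toss consumes a stored observation if one is available, and makes an *extra* pull otherwise.

**Theorem 10 (anytime version).** *For every instance there is a finite $C_0$ such that, for all $T\ge1$ and $I=\lfloor\log_2T\rfloor$,*
$$T\,\mathrm{Bias}_T\le C_0+C\sum_{i=0}^I\bigl(2^i\tau(K_i)+K_i2^{\theta i}\bigr),$$
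$$T\,\mathrm{Err}_T\le C_0+C\sum_{i=0}^I\bigl(2^i\tau(K_i)+K_i2^{(1-\theta)i}/Z\bigr).$$

For $K$ arms, the choice $K_i=K$ gives bias $O(KT^{-1+\theta})$ and error $O(KT^{-\theta}/Z)$ as $T\to\infty$. The choice $K_i=(i+1)^2$ gives $\mathrm{Err}_T\to0$ on every instance, and bias $O(T^{-1+\theta}\log^2T)$ for every geometric tail.

## Appendix A. Proofs

### A.1. The Index of a Single Arm

Let $S(n)$ be the sum of the first $n$ terms of an i.i.d. sequence in $[0,1]$ with mean $p$. Fix $r>0$ and put $\mu=r^2p$. Call an integer $n\ge0$ *low* if $n<r\sqrt{S(n)+1}$. Zero is low, and only finitely many integers are low. Let $\underline N$ be the least integer that is not low, and let $\overline N$ be one plus the largest low integer.

**Lemma 11.** *$\mathbb E(\mu-\underline N)^+\le7r$ and $\mathbb E(\overline N-\mu)^+\le3r+1$.*

*Proof.* If $p=0$, then $\mu=0$ and $\overline N=\lceil r\rceil$. So assume $p>0$, and put $\Delta_n=S(n)/n-p$. This is a reversed martingale, and one observation has variance at most $p$. Doob's maximal inequality gives, for real $a,v>0$,
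$$\mathbb P\Bigl(\sup_{n\ge a}|\Delta_n|\ge v\Bigr)\le\frac p{av^2}.\tag{2}$$
An integer $n\ge1$ is low exactly when $n-\mu<r^2(\Delta_n+1/n)$.

Since $\underline N$ is not low, $\underline N\ge r$ and $\mu-\underline N\le r^2|\Delta_{\underline N}|$. By (2), for $u>0$,
$$\mathbb P(\underline N<\mu/2)\le\frac4{rp}=\frac{4r}\mu,\qquad\mathbb P(\mu/2\le\underline N\le\mu-u)\le\frac{2r^2}{u^2}.$$
Hence $\mathbb E(\mu-\underline N)^+\le4r+\int_0^\infty\min\{1,2r^2/u^2\}\,du\le7r$.

If some $n\ge\mu+r+u$ is low, then $\Delta_n>(r+u)/r^2-1/r=u/r^2$. By (2) with $a=\mu$, this has probability at most $r^2/u^2$. Integrating gives $\mathbb E(\overline N-1-\mu-r)^+\le2r$. ∎

### A.2. Proof of Theorem 6

Put $r=\sqrt{T/Z}$, so that $rx=T$ and $\mu_k:=r^2p_k=T\pi_k$. If $r<1$, then $x<Z$. In that case $\tau(n)\ge1-n/Z$ gives $\Phi_\tau(x)\ge1$, and a $K$-armed instance has $K\ge Z>x$. Both claims are then trivial, as they are when $x<1$. So assume $r,x\ge1$.

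Generate in advance independent i.i.d. sequences: one for the direct pulls of each arm, and one for the probes of each block. Define $\underline N_k$ and $\overline N_k$ from the sequence of arm $k$. We have $\mathrm{Err}_T=2\,\mathbb Eh/T$, where
$$h=\sum_k(\mu_k-T_k(T))^+=\sum_k(T_k(T)-\mu_k)^+.$$
Call a round *high* if the selected index is at least $r$, and *low* otherwise. Two facts follow from the selection rule:

- At the start of a high round, every open arm has $N_k\ge\underline N_k$.
- After a direct pull of $k$ in a low round, $N_k\le\overline N_k$.

**The $K$-armed version.** If some round up to $T$ is high, then $h\le\sum_{k\le K}(\mu_k-\underline N_k)^+$. Otherwise $h\le\sum_{k\le K}(\overline N_k-\mu_k)^+$. Lemma 11 gives $\mathbb Eh\le11Kr$, which is the claim.

**The general version.** Let $b_j=\pi(B_j)$ and
$$\psi_j=\min\{Tb_j,\,2^jr\},\qquad\Psi=\sum_j\psi_j.$$
For any $n\ge1$, the blocks with $2^j\le n$ contribute at most $2nr$ to $\Psi$, and the others at most $T\tau(n)$. Thus
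$$\Psi\le2T\,\Phi_\tau(x).\tag{3}$$
Let $G_j$ be the position of the first probe in the sequence of $B_j$ that opens the block. It is geometric with success probability $Zb_j2^{-j}$, and infinite if $b_j=0$.

*Step 1: the deficit at a high round.* At the start of a high round $t$, a closed block has $P_j\ge r$ or $P_j+1>t2^{-j}$. In either case $G_j>\min\{r,t2^{-j}\}$. Therefore $\sum_k(\mu_k-T_k(t-1))^+$ is at most
$$\Lambda(t):=\sum_jTb_j\mathbf 1\bigl\{G_j>\min\{r,t2^{-j}\}\bigr\}+\sum_k(\mu_k-\underline N_k)^+.$$
Counts only increase, and $\sum_k\mu_k=T$. Hence
$$\Lambda(t)\ge\max\{h,\,T-t\}\quad\text{for every high round }t\le T.\tag{4}$$

*Step 2: the average deficit.* Let $\bar\Lambda=\frac1T\sum_{t=1}^T\Lambda(t)$. For a block with $b_j>0$ we have $\mathbb EG_j=2^j/(Zb_j)$. Markov's inequality gives $Tb_j\,\mathbb P(G_j>r)\le\psi_j$. Also,
$$b_j\sum_{t=1}^T\mathbb P(2^jG_j>t)\le\min\{Tb_j,\,4^j/Z\}\le\psi_j.$$
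The last inequality holds because $4^j/Z\le2^jr$ when $2^j\le x$, and $Tb_j\le2^jr$ otherwise. Finally, Lemma 11 gives $\sum_{k\in B_j}\mathbb E(\mu_k-\underline N_k)^+\le7\psi_j$. Altogether,
$$\mathbb E\bar\Lambda\le9\Psi.\tag{5}$$

The function $\Lambda$ is nonincreasing, so $\bar\Lambda\ge t\Lambda(t)/T$ for $t\le T$. Let $t_1$ be the last high round in $[1,T/2]$, or $0$ if there is none. By (4),
$$t_1\le2\bar\Lambda.\tag{6}$$
Likewise, if some round in $(T/2,T]$ is high, then (4) gives $h\le2\bar\Lambda$.

*Step 3: the excess in low rounds.* Suppose instead that all rounds in $(t_1,T]$ are low. Block $B_j$ receives at most $\min\{2r,T2^{-j}\}$ probes in these rounds. Summing over $j$ gives at most $r(2\log_2x+4)$ probes.

An arm $k$ receives at most $\overline N_k$ direct pulls in these rounds, and none unless its block has been opened. A block opened in a low round has $G_j\le2r$. Let $\mathcal O_j$ be the event that $B_j$ is opened in a high round $t\le T/2$, and put $U_j=\sum_{k\in B_j}(\overline N_k-\mu_k)^+$. The first $t_1$ rounds add at most $t_1$ to the excess. Using (6), we get
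$$h\le2\bar\Lambda+r(2\log_2x+4)+\sum_jU_j\bigl(\mathbf 1\{G_j\le2r\}+\mathbf 1_{\mathcal O_j}\bigr).\tag{7}$$
By the end of Step 2, (7) also holds when some round in $(T/2,T]$ is high.

*Step 4: the cost of opened blocks.* The direct-pull sequences of $B_j$ are not read before $B_j$ opens. So $U_j$ is independent of $G_j$ and of $\mathcal O_j$. Lemma 11 gives $\mathbb EU_j\le4\cdot2^jr$. Since $\mathbb P(G_j\le2r)\le\min\{1,2rZb_j2^{-j}\}$,
$$\mathbb E\bigl[U_j\mathbf 1\{G_j\le2r\}\bigr]\le8\psi_j.$$
On $\mathcal O_j$, the opening probe is made in a round $t\le t_1$ with $P_j\ge r$ and $2^j(P_j+1)\le t$. Thus $2^jr\le t_1$, and summing a geometric series gives $\sum_j2^jr\mathbf 1_{\mathcal O_j}\le2t_1$. By (5) and (6),
$$\sum_j\mathbb E[U_j\mathbf 1_{\mathcal O_j}]\le8\,\mathbb Et_1\le144\Psi.$$
Taking expectations in (7) yields $\mathbb Eh\le170\Psi+r(2\log_2x+4)$. Together with (3), this proves the theorem. ∎

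### A.3. Analysis of the Estimator

Fix an arm of mean $p$. Let $Y$ be its value in Step 3 of Algorithm 2 when it is not the winner $\kappa$, and $Y^*$ its value when it is.

**Lemma 12.**

*(i) $\mathbb E[Yf(Y)]=p\,\mathbb Ef(Y^*)$ for every $f\ge0$. In particular, $\mathbb EY=p$.*

*(ii) $\mathbb E|Y-p|\le4/m$ and $\mathbb E|Y^*-p|\le4/m$.*

*(iii) In both cases, the number $Q$ of tosses of the arm in Step 3 satisfies $\mathbb E(Q-2m^2p)^+\le3m$.*

*Proof.* The case $p=0$ is immediate, so assume $p>0$. Let $A\sim\mathrm{Poisson}(mp)$ and $A'_a\sim\mathrm{Poisson}(map)$.

(i) We use the Poisson identity $\mathbb E[A'_a\varphi(A'_a)]=map\,\mathbb E\varphi(A'_a+1)$, and $\mathbb P(A=1)/m=p\,\mathbb P(A=0)$. Applied to the two summands of $y$, they give
$$\mathbb E[Yf(Y)]=p\sum_{a\ge1}\mathbb P(A=a)\,\mathbb Ef\bigl(y(a,A'_a+1)\bigr)+p\,\mathbb P(A=0)\,\mathbb Ef\bigl(y(1,A'_1)\bigr).$$
The right side equals $p\,\mathbb Ef(Y^*)$.

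(ii) For $a\ge1$, the variable $A'_a/(ma)$ has mean $p$ and variance $p/(ma)$. Also $\mathbb E[1/A;\,A\ge1]\le2\,\mathbb E[1/(A+1)]\le2/(mp)$. By Cauchy–Schwarz,
$$\mathbb E\bigl[|Y-p|;\,A\ge1\bigr]\le\frac{\sqrt2+\mathbb P(A=1)}m\le\frac2m.$$
The event $A=0$ contributes $pe^{-mp}\le1/m$ to $\mathbb E|Y-p|$.

On $A\ge1$ we may take $Y^*=Y+1/(mA)$. On $A=0$ we have $Y^*=A'_1/m+1/m$. Therefore
$$\mathbb E|Y^*-p|\le\frac2m+\frac1m+e^{-mp}\sqrt{p/m}\le\frac4m.$$

(iii) Let $R$ be the number of tosses in $\mathsf{Count}(k,mA)$. It has mean $s=m^2p$ and variance $s(1+m)$. Since $(R-2s)^+\le(R-s)^2/(4s)$, we get $\mathbb E(R-2s)^+\le(1+m)/4\le m$. The remaining tosses number at most $2m$ in expectation. ∎

**Lemma 13.** *Let $\hat\pi=\mathsf{Est}(K,n,m,L)$, and let $Q_k$ count all tosses of arm $k$. Put $\alpha=\tau(K)+K/(mZ)$ and $\beta=\tau(n)+n/(ZL)$.*

*(i) $\|\mathbb E\hat\pi-\pi\|\le6\beta$.*

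*(ii) If $2m^2Z\le L$ and $\ell\le L$, the count vector $D$ of $\ell$ independent draws from $\hat\pi$ satisfies $\mathbb E\|D-\ell\pi\|\le L(4\beta+12\alpha)$.*

*(iii) Let $D$ be any random count vector with a fixed sum $L'\ge2m^2Z$, possibly dependent on the run. Then*
$$\mathbb E\sum_k(Q_k-D_k)^+\le2L\beta+3Km+m^2Z\,\mathbb E\|D/L'-\pi\|.$$

*Proof.* The race fails with probability at most $2\beta$, and uses at most $2L\beta$ tosses in expectation. Both statements are trivial if $\tau(n)\ge1/2$. Otherwise they follow because the uncapped race has mean length $n/(Z\pi([n]))\le2n/Z$. Given that the race succeeds, $\kappa$ has law $\pi(\cdot\mid[n])$.

(i) Condition on success and on $\kappa\le K$, if this event has positive probability. Then $\kappa=l$ with probability $p_l/Z_K$, where $Z_K=\sum_{l\le K}p_l$. Let $Y_1,\dots,Y_K$ be independent non-winner values, and let $f_k(v)=v_k/\sum_lv_l$, with $f_k(0)=0$. By Lemma 12(i), the conditional mean of $\hat\pi_k$ is
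$$\sum_{l\le K}\frac{p_l}{Z_K}\,\mathbb Ef_k(Y_1,\dots,Y_l^*,\dots,Y_K)=\frac1{Z_K}\,\mathbb E\Bigl[\sum_{l\le K}Y_l\,f_k(Y_1,\dots,Y_K)\Bigr]=\frac{p_k}{Z_K}.$$
Combining this with Step 2 of the algorithm, the mean of $\hat\pi$ given success is exactly $\pi(\cdot\mid[n])$. That law is at distance $2\tau(n)\le2\beta$ from $\pi$. Failure adds at most $4\beta$.

(ii) Failure contributes at most $4\beta$ to $\mathbb E\|\hat\pi-\pi\|$. The event $\kappa>K$ has probability at most $\tau(K)$, so it contributes at most $2\tau(K)$. On $\kappa\le K$, the vector $Y$ computed by the algorithm satisfies
$$\|\hat\pi-\pi\|\le\frac2Z\|Y-p\|=2\tau(K)+\frac2Z\sum_{k\le K}|Y_k-p_k|.$$
Lemma 12(ii) now gives $\mathbb E\|\hat\pi-\pi\|\le4\beta+8\alpha$.

Since $\hat\pi$ has at most $K$ atoms, Cauchy–Schwarz gives $\mathbb E\|D-\ell\hat\pi\|\le L\min\{2,\sqrt{K/L}\}$. If $Z\le2K$, then $\sqrt{K/L}\le\sqrt{K/(2m^2Z)}\le K/(mZ)$. If $Z>2K$, then $\tau(K)>1/2$. In both cases the minimum is at most $4\alpha$, which proves (ii).

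(iii) Since $D_k\ge2m^2Z\,D_k/L'$,
$$(Q_k-D_k)^+\le(Q_k-2m^2p_k)^++2m^2Z\,(\pi_k-D_k/L')^+.$$
Sum over $k$, and apply Lemma 12(iii) and the bound on the length of the race. ∎

### A.4. Proofs of Theorems 9 and 10

*Proof of Theorem 9.* For the analysis, let $\mathsf{Est}$ run to completion, so that $Q$ and $D$ are always defined. By construction $T_k(T)\le\max\{Q_k,D_k\}$. Hence
$$\|TH_T-D\|\le2W,\qquad W=\sum_k(Q_k-D_k)^+.$$
Lemma 13(ii) and (iii), together with $m^2Z\le T/2$ and $Km\le m^2Z\alpha$, give
$$\mathbb EW\le2T\beta+3Km+m^2Z(4\beta+12\alpha)\le4T\beta+15m^2Z\alpha.$$
Since $\mathbb ED=T\,\mathbb E\hat\pi$, Lemma 13(i) and (ii) give
$$\mathrm{Bias}_T\le6\beta+2\,\mathbb EW/T,\qquad\mathrm{Err}_T\le4\beta+12\alpha+2\,\mathbb EW/T.$$
Substituting the bound on $\mathbb EW$ proves both claims. ∎

*Proof of Theorem 10.* A stored observation influences no decision before it is consumed. So the tosses have the same law as fresh tosses, and Lemma 13 applies in each epoch.

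Let $m_i=2^{\theta i}$, let $\alpha_i,\beta_i$ be the quantities of Lemma 13 for epoch $i$, and put $v_i=2^i\tau(K_i)+K_im_i$. Choose $i_0\ge1$ such that $m_{i-1}Z\ge1$ and $2m_i^2Z\le2^{i-1}$ for all $i\ge i_0$. For $i\ge i_0-1$ we then have
$$2^i\beta_i\le v_i,\qquad m_i^2Z\alpha_i\le v_i\le2^i\alpha_i.\tag{8}$$

Let $W_i$ count the extra pulls in epoch $i$. When this epoch begins, the queues contain all the scheduled observations of epoch $i-1$. Apply Lemma 13(iii) to their count vector, with $L'=2^{i-1}$, and Lemma 13(ii) to epoch $i-1$. Using (8) and $m_i^2\le2m_{i-1}^2$, we obtain for $i\ge i_0$
$$\mathbb EW_i\le2^{i+1}\beta_i+3K_im_i+m_i^2Z(4\beta_{i-1}+12\alpha_{i-1})\le5v_i+26v_{i-1}.$$
The epochs before $i_0$ have finite expected length, and we absorb them into $C_0$.

Epochs $0,\dots,I$ contain at least $T$ scheduled pulls. So the count vector of the first $T$ pulls is within $2\sum_{i\le I}W_i$ of the count vector of the first $T$ scheduled pulls. Epoch $i$ supplies a deterministic number of the latter, at most $2^i$. For $i\ge i_0$, Lemma 13 bounds its contribution to $T\,\mathrm{Bias}_T$ by $6\cdot2^i\beta_i$, and to $T\,\mathrm{Err}_T$ by $2^i(4\beta_i+12\alpha_i)$. Summing with (8) gives
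$$T\,\mathrm{Bias}_T\le C_0+C\sum_{i\le I}v_i,\qquad T\,\mathrm{Err}_T\le C_0+C\sum_{i\le I}2^i\alpha_i.\qquad∎$$

### A.5. Proof of Theorem 4: Upper Bounds

(a) Let $n$ attain $\Phi_g(\sqrt{zT})$, and run the $n$-armed version of Algorithm 1 on $[n]$. If $\tau(n)\le1/2$, these arms have total mean at least $z/2$. Theorem 6 then gives $\mathrm{Err}_T\le2g(n)+32n/\sqrt{zT}$. Otherwise $\mathrm{Err}_T\le2\le4g(n)$.

(c) Let $K$ and $n$ be the smallest minimizers in $\Phi_g(M)$ and $\Phi_g(zT)$, respectively. Since $M\le zT$, every $n'<K$ satisfies
$$g(n')-g(K)>\frac{K-n'}M\ge\frac{K-n'}{zT}.$$
Hence $n\ge K$. Take $m=M/(2z)\ge1/2$. On $\mathcal C(g,z)$ we have
$$2m^2Z\le M^2/z\le T,\qquad\alpha\le2\Phi_g(M),\qquad\beta\le\Phi_g(zT)\le\Phi_g(M).$$
Theorem 9 gives both bounds.

(b) Take $M=1$ in (c). Since $\Phi_g(1)\le2$ and $1/(zT)\le\Phi_g(zT)$, we have $F(1)\le3\Phi_g(zT)$. ∎

### A.6. Proof of Theorem 4: Lower Bounds

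We abbreviate $T_k(T)$ to $T_k$ and begin with two tools.

*Coupling.* Suppose two instances differ only on a finite set of arms. These arms return $0$ in the first instance and are $\mathrm{Bernoulli}(\eta)$ in the second. Let $V$ count the pulls of that set in the first $T$ rounds on the first instance, and share all other randomness between the two runs. Given the first run, the second is identical to it with probability
$$(1-\eta)^V\ge1-\eta V.\tag{9}$$

*Hard instances.* For $x\ge1$, let $n$ be the largest integer with $g(n)\ge n/x$, and put $\delta=n/x$. Such an $n\ge1$ exists because $g(1)=1$. By maximality, $\Phi_g(x)\le g(n+1)+(n+1)/x\le2(n+1)/x$. Thus
$$\Phi_g(x)/4\le\delta\le g(n).\tag{10}$$
Consider an instance in which arm 1 always returns $z$, the arms $2,\dots,n+1$ have total mean at most $\delta z$, and all other arms return $0$. It belongs to $\mathcal C(g,z)$, since $\tau(j)\le\delta\le g(j)$ for $j\le n$ and $\tau(j)=0$ for $j>n$. The *null instance* is the one in which only arm 1 is nonzero. We write $\mathbb E_0$ for expectation under it.

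**The bias.** Take $x=zT$ in (10). Let $b$ be the supremum over $\mathcal C(g,z)$ of $\sup_k|\mathbb ET_k/T-\pi_k|$. Looking at arm 1 in the null instance gives $\sum_{k\ge2}\mathbb E_0T_k\le Tb$. So some $k\in\{2,\dots,n+1\}$ has $\mathbb E_0T_k\le Tb/n$.

Make this arm $\mathrm{Bernoulli}(\delta z)$. By (9), the run changes with probability at most $\delta z\cdot Tb/n=b$. In the new instance, therefore, $\mathbb ET_k/T\le2b$, whereas $\pi_k\ge\delta/2$. Hence $b\ge\delta/2-2b$, and
$$\mathrm{Bias}^*\ge b\ge\Phi_g(zT)/24.\tag{11}$$
This proves the lower bound in (b) for both criteria.

**The trade-off.** We average over a hypercube of instances, following Assouad [15]. Take $x=M$ in (10), and put $\eta=z/M$ and $u=1/(4\eta)$. For $\omega\in\{0,1\}^{\{2,\dots,n+1\}}$, let arm $k$ be $\mathrm{Bernoulli}(\omega_k\eta)$. Let $q$ be the average of $\mathbb P_\omega(T_k\le u)$ over all pairs $(k,\omega)$ with $\omega_k=0$.

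If $\omega_k=0$, then $\pi_k=0$, so arm $k$ contributes at least $(u/T)\,\mathbb P_\omega(T_k>u)$ to the bias. Averaging over $\omega$ gives
$$\mathrm{Bias}^*\ge\frac n2(1-q)\frac uT=(1-q)\,\frac{\delta M^2}{8zT}.$$

If $\omega_k=1$, then $\pi_k\ge1/(2M)$, while $u/T\le1/(4M)$ because $M^2\le zT$. By (9), changing $\omega_k$ from $0$ to $1$ retains at least $3/4$ of the probability of $\{T_k\le u\}$. Averaging gives
$$\mathrm{Err}^*\ge\frac n2\cdot\frac{3q}4\cdot\frac1{4M}=\frac{3q\delta}{32}.$$

According to whether $q\ge1/2$ or $q<1/2$, (10) yields
$$\mathrm{Err}^*>\frac{\Phi_g(M)}{100}\qquad\text{or}\qquad\mathrm{Bias}^*\ge\frac{M^2\,\Phi_g(M)}{64\,zT}.$$
Together with (11), this proves the lower bound in (c). For $M=\sqrt{zT}$, either alternative gives $\mathrm{Err}^*\ge\Phi_g(\sqrt{zT})/100$, which is the lower bound in (a). ∎

### A.7. Proof of Proposition 7

Put $a=32C_1$, and suppose that $C_1+\lambda<J/(2a)$. The null instance has $\Phi_\tau(x)=1/x$, so
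$$\sum_{k\ge2}\mathbb E_0T_k=\frac T2\,\mathrm{Err}_T\le\frac{TJ}{4ax}.$$
Put $\eta=ax/T=az/x\le1$. For some $j\in\{J,\dots,2J-1\}$, the number $V$ of pulls in $B_j$ satisfies $\mathbb E_0V\le1/(4\eta)$.

Make every arm of $B_j$ $\mathrm{Bernoulli}(\eta)$, and put $\delta=a2^j/x\le1$. The new instance has $Z=z(1+\delta)\le2z$ and $\pi(B_j)\ge\delta/2$. By (9), the two runs differ with probability at most $1/4$. By Markov's inequality, the null run has $V>1/\eta$ with probability at most $1/4$.

So, with probability at least $1/2$, the new run spends a fraction at most $1/(\eta T)=1/(ax)\le\delta/4$ of its pulls in $B_j$. Its error is therefore at least $\delta/8=4C_12^j/x$. But this instance has $\Phi_\tau(x)\le2^{j+1}/x$. The assumed guarantee forces $\lambda\ge2C_12^j\ge J$, a contradiction. ∎
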